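# Beyond Smoothing and Sharpening: What One Linear Layer Does to a Fixed-Attention Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

When a residual attention layer is repeated with fixed weights and a fixed attention matrix of real spectrum, an extreme attention eigenvalue always has the largest growth rate. The features either smooth or sharpen. Dovonon, Bronstein and Kusner used this dichotomy to prevent oversmoothing by constraining the value–projection matrix $H$. Does the dichotomy survive a linear layer after the residual connection? We show that it does not, and determine up to constants how far it fails.

Let the attention have $n$ distinct real eigenvalues, let the width be $d$, and put $r=\min_c\operatorname{rank}(H-cI)$. For every $H$, if $n\le dr/100$, the linear layer alone can set the $n$ growth rates to arbitrary values near zero. If $n>d(r+1)$, it cannot. For eigenvalues spaced at least $1/n$ apart and a suitable sharpening $H$, a repeated block with bounded weights amplifies any chosen set of frequencies and damps the rest, using width $O(\sqrt n)$ and depth $O(n\log n)$. In the worst case over the set, this width is optimal up to a constant and this depth up to a logarithm. For symmetric $H$, a positive definite linear layer restores the dichotomy.

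## 1 Introduction

Repeated attention averages tokens together (Dong et al., 2021; Wang et al., 2022). Dovonon et al. (2024) showed that the residual connection and the value weights can reverse this effect. Their model repeats one attention matrix $A$ and one weight matrix $H$. The features come to be dominated by either the largest or the smallest eigenvalue of $A$. Placing the spectrum of $H$ in $[-1,0)$ selects the smallest, and so prevents oversmoothing.

A Transformer block also mixes channels after the residual connection. Dovonon et al. suggest that a linear layer in that position should be easy to add to their analysis. The block does remain linear, but its behavior changes. We show that *at sufficient width, and unless $H$ is scalar, one linear layer can put the real frequencies of a fixed attention matrix in any order*. Our contributions, all for fixed attention and tied weights, are as follows.

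- For every non-scalar $H$, we determine up to a constant factor how many real frequencies the linear layer controls independently. The threshold is $\Theta(dr)$, where $r=\min_c\operatorname{rank}(H-cI)$. The signs of the eigenvalues of $H$ play no role (Theorem 1).
- For well-separated real frequencies and suitable symmetric $H$, we select any subset of frequencies with bounded weights and an explicit rate (Theorem 2).
- We prove lower bounds that match this construction when the spacing is of order $1/n$, up to a constant in width and a logarithm in depth (Theorem 3 and Corollary 2).
- For symmetric $H$, we give a parameterization of the linear layer under which the earlier guarantee holds again (Proposition 3).

## 2 Background

**The Transformer Update.** Let $X\in\mathbb R^{n\times d}$ hold $n$ tokens of width $d$. As in Dovonon et al. (2024), we fix a row-stochastic attention matrix $A$ and write $H:=W_{\rm proj}^\top W_V^\top$. We add a linear layer $W\in\mathbb R^{d\times d}$:

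$$X_\ell=(X_{\ell-1}+AX_{\ell-1}H^\top)W^\top,\qquad X_0=X.\tag{1}$$

Their update is the case $W=I$. We write $\rho$ for the spectral radius, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Oversmoothing.** Put $\mathrm{LFC}[X]=\frac1n\mathbf 1\mathbf 1^\top X$ and $\mathrm{HFC}[X]=X-\mathrm{LFC}[X]$.

**Definition 1** (after Wang et al., 2022). *The update oversmooths $X$ if $\|\mathrm{HFC}[X_L]\|/\|\mathrm{LFC}[X_L]\|\to0$ as $L\to\infty$.*

## 3 Which Frequencies Can Dominate?

We first reduce the update to one matrix per frequency. We then study the growth rates, the features, and filtering at finite depth. All proofs are in Appendix A.

### Preliminaries

Unless stated otherwise, we make the following assumption.

**Assumption 1.** *$A$ has $n\ge2$ distinct real eigenvalues $-1\le\mu_1<\dots<\mu_n=1$, called frequencies, with eigenvectors $v_1,\dots,v_n=\mathbf 1$.*

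Dovonon et al. also work with a real spectrum. This holds for symmetric attention scores and for causal attention. It does not follow from $A>0$, as a positive matrix near a 3-cycle shows. Appendix B gives a weaker result for complex spectra.

Write $X_\ell=\sum_i v_iy_{i,\ell}^\top$ with $y_{i,\ell}\in\mathbb R^d$. Then (1) becomes

$$y_{i,L}=M(\mu_i)^Ly_{i,0},\qquad M(\mu):=W(I+\mu H).\tag{2}$$

**Definition 2.** *The gain at $\mu$ is $g(\mu):=\rho(M(\mu))$, and its growth rate is $\log g(\mu)$. A frequency dominates if its gain is strictly larger than that of every other frequency.*

For $W=I$, the gain $g(\mu)=\max_j|1+\mu\lambda_j^H|$ is convex. Hence only $\mu_1$ or $\mu_n$ can dominate, at any width. A first example shows that the linear layer can override $H$.

**Proposition 1.** *If $H$ is not a multiple of $I$, there is a $W$ such that, for every positive row-stochastic $A$, update (1) oversmooths almost every $X$. Assumption 1 is not needed.*

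This $W$ simply cancels the residual connection. We next measure everything that $W$ can do.

### The Eigenvalues

**Definition 3.** *$H$ allows control of $\mu_1,\dots,\mu_n$ if there is an $\varepsilon>0$ such that, for every $f\in[-\varepsilon,\varepsilon]^n$, some real $W$ satisfies $\log g(\mu_i)=f_i$ for all $i$.*

Control gives every ordering of the frequencies by gain, with any pattern of ties.

**Theorem 1.** *Let $H\in\mathbb R^{d\times d}$ be arbitrary and put $r=\min_{c\in\mathbb R}\operatorname{rank}(H-cI)$. Under Assumption 1:*

1. *If $n\le dr/100$, then $H$ allows control of $\mu_1,\dots,\mu_n$.*
2. *If $n>d(r+1)$, then the attainable vectors $(g(\mu_i))_{i\le n}$ form a Lebesgue null set, so $H$ does not allow control.*

If $H$ has distinct eigenvalues, then $r\ge d-1$. A generic sharpening matrix therefore allows control of order $d^2$ frequencies, far more than the number of channels.

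The construction lets channels be shared. In its main case, a chain of $q$ channels produces $q$ powers of an affine function of $\mu$. A ring of channels supports $m$ modes that oscillate at different speeds across depth, and each mode reads its own polynomial from the same chain. Thus $O(m+q)$ channels carry $mq$ independent coefficients.

### The Features

**Proposition 2.** *Under Assumption 1, suppose $\mu_p$ dominates. For almost every $X$,*

$$\|X_L-v_py_{p,L}^\top\|/\|X_L\|\to0,$$

*and the update oversmooths $X$ if and only if $p=n$.*

**Corollary 1.** *Under Assumption 1, let $n\le dr/100$. For each $p\in\{1,\dots,n\}$, the frequency $\mu_p$ dominates for a nonempty open set of $W$.*

So every eigenvector of $A$ is a possible limiting pattern across tokens. Since the sets are open, this behavior survives small perturbations and occurs for invertible $W$.

### Filtering

Theorem 1 may require large weights and a very small $\varepsilon$. We now ask what bounded weights can do at finite depth. The relevant quantity is $\|M(\mu_i)^L\|_F$, the root mean square size of $y_{i,L}$ when $y_{i,0}$ is standard Gaussian.

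**Definition 4.** *The pair $(H,W)$ selects $S\subseteq\{1,\dots,n\}$ from depth $L_0$ if, for all $L\ge L_0$, we have $\|M(\mu_i)^L\|_F\ge2$ for $i\in S$ and $\|M(\mu_i)^L\|_F\le\frac12$ for $i\notin S$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Under Assumption 1, suppose $\mu_{i+1}-\mu_i\ge\delta$ for all $i$, where $0<\delta\le1$. Let $H$ be symmetric with $\|H\|\le1$. Suppose that, for some $k\ge C\delta^{-1/2}$, its $k$-th largest eigenvalue exceeds its $k$-th smallest by at least $1/3$. Then for every $S$ there is a $W$ with $\|W\|\le C$ such that, for all $L\ge1$,*

$$\|M(\mu_i)^L\|_F\ge e^{\delta L/C}\quad(i\in S),\qquad \|M(\mu_i)^L\|_F\le C\delta^{-5}e^{-\delta L/C}\quad(i\notin S).$$

This construction uses $O(\delta^{-1/2})$ modes that move with $\mu$ and as many that stay fixed. They cross at order $1/\delta$ values of $\mu$. Coupling a pair of modes creates growth near their crossing and has little effect at the other frequencies.

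**Theorem 3.** *Under Assumption 1, let $H$ and $W$ be arbitrary real matrices. If they select the odd indices from depth $L_0$, then*

$$n-1\le2d\operatorname{rank}(H)\qquad\text{and}\qquad n-1\le2L_0.$$

If $\operatorname{rank}(H)\le d/2$, then $r=\operatorname{rank}(H)$. For such $H$, the bound of Theorem 1 therefore has the right order even for the weaker task of selecting subsets.

## 4 A Reparameterization That Restores the Dichotomy

By Proposition 1, no non-scalar $H$ prevents oversmoothing for every linear layer. One remedy is to write $W=\exp(\Theta+\Theta^\top)$ with $\Theta$ unconstrained, which makes $W$ positive definite.

**Proposition 3.** *Under Assumption 1, let $H$ be symmetric and $W$ symmetric positive definite. Then $g$ is convex on $\mathbb R$. If the eigenvalues of $H$ lie in $[-1,0)$, then $\mu_1$ dominates. If they lie in $(0,\infty)$, then $\mu_n$ dominates.*

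This extends Corollary 2 of Dovonon et al. to update (1), for their symmetric parameterization of $H$.

## 5 Examples

**The optimal width is of order $\sqrt n$.** Let $\Pi_k$ replace the first $k$ coordinates of a vector by their average and keep the others. Put $A_n=\frac1n\sum_{k=1}^n\Pi_k$. This matrix is symmetric, positive and row-stochastic. The $\Pi_k$ are orthogonal projections with nested ranges of dimensions $n,\dots,1$, so $A_n$ has eigenvalues $1/n,2/n,\dots,1$. Theorem 2 with $\delta=1/n$ and Theorem 3 give the following.

**Corollary 2.** *There is an absolute constant $C'$ with the following property. Let $A=A_n$, let $d\ge C'\sqrt n$ be even, and let $H=-\operatorname{diag}(\frac13I_{d/2},\frac23I_{d/2})$. Every set of frequencies is selected from depth $\lceil C'n\log n\rceil$ by some $W$ with $\|W\|\le C'$. Conversely, any weights that select the odd indices need width at least $\sqrt{(n-1)/2}$ and depth at least $(n-1)/2$.*

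**Three channels suffice for a middle frequency to dominate.** Take

$$H=-\operatorname{diag}(1,1,\tfrac12),\qquad W=\begin{pmatrix}0&-2&2\\1&0&0\\1&0&0\end{pmatrix}.$$

The characteristic polynomial of $M(\mu)$ is $\lambda(\lambda^2-\mu(1-\mu))$. For $A_n$ with even $n\ge4$, the frequency $1/2$ dominates, although the spectrum of $H$ lies in $[-1,0)$.

## 6 Related Work

The closest work is Dovonon et al. (2024). We follow the version whose Corollary 2 states the reparameterization guarantee. Its later revision also leaves feed-forward layers open. Their dichotomy builds on Di Giovanni et al. (2023), who prove low- or high-frequency dominance for residual graph convolutions with a symmetric weight matrix. Proposition 3 is an elementary extension of that line of argument.

Roth and Liebig (2023) show that, without a residual connection, weights cannot change the relative amplification of frequencies. They amplify different signals by summing Kronecker products with different aggregation matrices. We keep a single attention matrix and count the frequencies that the weights control.

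General frequency responses are also available from polynomial filters with separately learned coefficients (Wang and Zhang, 2022) and from ARMA filters (Isufi et al., 2017). The latter re-inject the input and have a number of coefficients proportional to their state size. Our results concern the growth rates of one repeated block, for which we know of no earlier matching bounds in terms of width and rank.

Several ideas in the proofs are classical. The width bound in Theorem 3 is a discrete-time, rank-sensitive form of the Kronecker-product argument for stability along a line of matrices. Hershkowitz and Schneider (1990), for example, bound the number of inertia changes by $d^2$ under nonsingularity conditions. Sharing a chain of powers recalls Paterson and Stockmeyer (1973) and linear-size determinantal representations of bivariate polynomials (Boralevi et al., 2017). Growth at a crossing of two coupled modes is the mechanism of Krein's theory of resonance (Yakubovich and Starzhinskii, 1975).

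## 7 Discussion

With fixed attention of real spectrum and no linear layer, only the two extreme frequencies can dominate. With a linear layer, the threshold for independent control is of order $dr$. Determining whether such a block oversmooths requires the spectra of $W(I+\mu H)$, since those of $A$ and $H$ do not suffice.

**Limitations and Future Work.** We treat one head, fixed attention and tied weights, without normalization or nonlinearities. We prove that certain weights exist and make no claim that training finds them. The constants are not optimized, and a logarithmic gap in depth remains. For complex spectra we prove control of only order $d$ frequencies. Whether order $d^2$ is possible for every complex spectrum is open.

## Appendix

## A Proofs

### Proof of Proposition 1

Choose $x$ with $x,Hx$ independent, and $\varphi$ with $\varphi^\top x=0$ and $\varphi^\top Hx=1$. Let $W=x\varphi^\top$. Then $X_1=zx^\top$ with $z=(X+AXH^\top)\varphi$, and induction gives $X_L=A^{L-1}zx^\top$.

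By Perron–Frobenius, $A^L\to\mathbf 1\pi^\top$ for the stationary distribution $\pi$. Hence $X_L\to(\pi^\top z)\mathbf 1x^\top$, where $\pi^\top z=\pi^\top X(I+H^\top)\varphi$. This scalar is nonzero for almost every $X$, because $x^\top(I+H^\top)\varphi=1$. ∎

### Proof of Theorem 1

A *pencil* is a real square matrix whose entries are affine in $\mu$. We first describe pencils that $W$ can simulate.

**Lemma 1.** *For every $H$ there are integers $s,t\ge0$ and a real $c$ such that*

$$s\ge(d-t)/3,\qquad d-t\ge r,$$

*and the following holds. Let $B(\mu)$ be a pencil whose columns split into at most $s$ arbitrary columns and at most $t$ columns of the form $(1+c\mu)b$ with $b$ constant. Then there is a $W$ with $g(\mu)=\rho(B(\mu))$ for all $\mu\in\mathbb C$. If $t>0$, then $c$ is an eigenvalue of $H$. If $t=0$, we take $c=1$.*

*Proof.* The rational canonical form splits $\mathbb R^d$ into cyclic subspaces whose minimal polynomials form a divisibility chain. The one-dimensional summands therefore share an eigenvalue $c$. Let $e_1,\dots,e_t$ span them. Then $r\le\operatorname{rank}(H-cI)\le d-t$.

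From each summand of dimension $a\ge2$ with generator $z$, take the first $\lfloor a/2\rfloor\ge a/3$ of the vectors $z,H^2z,H^4z,\dots$. This gives $x_1,\dots,x_s$ with $s\ge(d-t)/3$ such that

$$x_1,\dots,x_s,\ Hx_1,\dots,Hx_s,\ e_1,\dots,e_t$$

are independent.

Assign a different $x_j$ to each arbitrary column of $B$, and a different $e_j$ to each other column. Let $J$ have the assigned vectors as its columns. Define a linear map $K$ as follows. For a column $b+\mu b'$ assigned to $x_j$, set $Kx_j=b$ and $KHx_j=b'$. For a column $(1+c\mu)b$ assigned to $e_j$, set $Ke_j=b$. Extend $K$ to $\mathbb R^d$.

Then $K(I+\mu H)J=B(\mu)$. For $W=JK$, the matrices $M(\mu)$ and $B(\mu)$ are the two products of $J$ and $K(I+\mu H)$, so they have the same nonzero eigenvalues. ∎

An *$(m,q)$-bank* is a family of pencils $B_P(\mu)$ that depends continuously on a tuple $P=(P_1,\dots,P_m)$ of real polynomials of degree at most $q$ and satisfies, for each fixed $\mu\in[-1,1]$,

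$$\log\rho(B_P(\mu))=\max_k\operatorname{Re}P_k(\mu)+O(\|P\|^2)\qquad(P\to0).\tag{3}$$

Here $\|P\|$ is any norm on the coefficients.

**Lemma 2.** *Let $u\ge1$ and $q\ge0$, and let $\psi(\mu)$ be a nonconstant real affine function.*

*(a) There is a $(\lfloor u/2\rfloor+1,q)$-bank with $u$ constant columns and $q$ columns of the form $\psi(\mu)b$. It satisfies (3) at every $\mu\in\mathbb C$.*

*(b) There is a $(1,q)$-bank of size $q+2$ in which only one column depends on $\mu$.*

*Proof.* (a) Let $U$ be the cyclic shift on $\mathbb R^u$. It has orthogonal eigenvectors $\xi_\omega=(1,\omega,\dots,\omega^{u-1})$ with eigenvalues $\omega$, where $\omega^u=1$. These roots form $m=\lfloor u/2\rfloor+1$ classes under conjugation. Let $k(\omega)$ be the class of $\omega$. Expand $P_k=\sum_{j=0}^qp_{kj}\psi^j$ and define the real vectors

$$b_j=\sum_\omega p_{k(\omega),j}\,\omega^{j+1}\xi_\omega.$$

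Consider the following linear map of $(z,y)\in\mathbb R^u\times\mathbb R^q$, where $y_0$ denotes $z_1$:

$$z\mapsto Uz+\sum_{j=0}^qb_jy_j,\qquad y_j\mapsto\psi(\mu)y_{j-1}\quad(1\le j\le q).$$

Let $B_P(\mu)$ be the transpose of its matrix. Its columns have the required form.

At $P=0$, the nonzero eigenvalues of the map are the roots $\omega$, and each is simple. The right eigenvector for $\omega$ has $z=\xi_\omega$ and $y_j=(\psi/\omega)^j$. The left eigenvector is $(\xi_\omega^*/u,0)$, and the two pair to $1$. First-order perturbation of a simple eigenvalue moves $\omega$ to

$$\omega+\sum_{j=0}^q\frac{\xi_\omega^*b_j}{u}\Big(\frac\psi\omega\Big)^j+O(\|P\|^2)=\omega\big(1+P_{k(\omega)}(\mu)\big)+O(\|P\|^2).$$

All other eigenvalues tend to $0$. This proves (3).

(b) Take the companion matrix of the recurrence

$$x_{\ell+1}=\mu x_\ell-x_{\ell-1}+\sum_{j=1}^{q+1}\beta_jx_{\ell-j}.$$

It has size $q+2$, and $\mu$ occurs in one entry. Its nonzero eigenvalues solve $\lambda+\lambda^{-1}-\mu=\sum_j\beta_j\lambda^{-j}$.

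Write $\mu=2\cos\theta$ with $\theta\in[\pi/3,2\pi/3]$. At $\beta=0$ the nonzero eigenvalues are $e^{\pm\mathrm i\theta}$, both simple. Differentiating the equation shows that their perturbations satisfy

$$\log|\lambda|=-\sum_{j=1}^{q+1}\beta_j\frac{\sin j\theta}{2\sin\theta}+O(\|\beta\|^2).$$

The ratio $\sin j\theta/\sin\theta$ is a polynomial in $\mu$ of degree exactly $j-1$. We may therefore choose $\beta$ linearly in $P_1$ so that the first-order term equals $P_1(\mu)$. The other eigenvalues again tend to $0$. ∎

**Lemma 3.** *Given an $(m,q)$-bank with $n\le2m\lfloor q/2\rfloor$, there is an $\varepsilon>0$ such that $(\log\rho(B_P(\mu_i)))_{i\le n}$ takes every value in $[-\varepsilon,\varepsilon]^n$.*

*Proof.* Split $\{1,\dots,n\}$ into runs $I_1,\dots,I_m$ of consecutive indices, possibly empty, each of size at most $2\lfloor q/2\rfloor$. Let $Z_k=\prod_{i\in I_k}(\mu-\mu_i)$, with one factor repeated if $|I_k|$ is odd. Then $Z_k$ has even degree at most $q$. It vanishes on its run and is positive at all other frequencies.

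For $h\in[-2,2]^n$, let $Q_k^h$ be the Lagrange interpolant of $h$ on $I_k$, taken to be zero for an empty run. Put $P_k^h=Q_k^h-TZ_k$. By compactness we can fix $T$ so large that $P_k^h(\mu_i)\le-2$ for all such $h$, all $k$ and all $i\notin I_k$. Then $\max_kP_k^h(\mu_i)=h_i$ for every $i$.

Define $F(h)_i=\varepsilon^{-1}\log\rho(B_{\varepsilon P^h}(\mu_i))$. For small $\varepsilon$, (3) shows that $F$ is continuous and $\|F(h)-h\|_\infty\le1$ on the cube. For any $f\in[-1,1]^n$, the map $h\mapsto f+h-F(h)$ thus sends $[-2,2]^n$ into itself. Brouwer's theorem gives a fixed point, at which $F(h)=f$. ∎

**Part 1.** Since $n\le dr/100$, we have $d\ge10$ and $r\ge1$, and hence $s\ge1$. It suffices to find a bank that fits Lemma 1 and has $2m\lfloor q/2\rfloor\ge dr/100$. There are four cases.

*(i) $t\le d/8$.* Here $s\ge7d/24$, so $s\ge3$. Use Lemma 2(a) with $\psi=\mu$, $q=2\lfloor(s+2)/4\rfloor$ and $u=s-q\ge1$, counting all $s$ columns as arbitrary. The number $q$ is even and within $1$ of $(s+1)/2$. Since $m\ge(u+1)/2$,

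$$mq\ge\frac{q(s+1-q)}2\ge\frac{(s+1)^2-4}8\ge\frac{s^2}8\ge\frac{49d^2}{4608}\ge\frac{dr}{100}.$$

*(ii) $t>d/8$ and $c\ne0$.* Use Lemma 2(a) with $u=s$, $q=t\ge2$ and $\psi=1+c\mu$. For $q\ge2$ we have $2\lfloor q/2\rfloor\ge2q/3$, so

$$2m\lfloor q/2\rfloor\ge st/3\ge dr/72.$$

*(iii) $t>d/8$, $c=0$ and $s\ge2$.* Use Lemma 2(a) with $u=t$, $q=s$ and $\psi=\mu$. The same estimate holds.

*(iv) $t>d/8$, $c=0$ and $s=1$.* Then $r\le d-t\le3$. Use Lemma 2(b) with $q=t-1$. This gives $2\lfloor q/2\rfloor\ge d-5\ge3d/100\ge dr/100$.

**Part 2.** Write $H=cI+R$ with $\operatorname{rank}R=r$, so that $M(\mu)=(1+c\mu)W+\mu WR$. A $k\times k$ minor of $aW+\mu WR$ is homogeneous of degree $k$ in $(a,\mu)$ and has degree at most $r$ in $\mu$. Therefore

$$\det(\lambda I-M(\mu))=\lambda^d+\sum_{k=1}^d\sum_{j=0}^{\min(k,r)}\theta_{kj}\,(1+c\mu)^{k-j}\mu^j\lambda^{d-k},$$

with at most $d(r+1)$ real coefficients $\theta_{kj}$ depending on $W$.

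The map from $\theta$ to the largest root moduli at $\mu_1,\dots,\mu_n$ is semialgebraic. Semialgebraic maps do not increase dimension (Bochnak et al., 1998, §2.8). The attainable gain vectors thus lie in a semialgebraic subset of $\mathbb R^n$ of dimension at most $d(r+1)<n$, which is a null set. ∎

### Proofs of Proposition 2 and Corollary 1

Let $\varphi$ be a unit left eigenvector of $M(\mu_p)$ for an eigenvalue of modulus $g(\mu_p)$. By (2), $\|y_{p,L}\|\ge g(\mu_p)^L|\varphi^*y_{p,0}|$, and $\varphi^*y_{p,0}\ne0$ for almost every $X$. Gelfand's formula gives $\|y_{i,L}\|=o(g(\mu_p)^L)$ for $i\ne p$. This proves the limit.

If $p=n$, then $v_p=\mathbf 1$ and $\|\mathrm{HFC}[X_L]\|=o(\|X_L\|)$. Otherwise $v_p$ is not constant, so $\|\mathrm{HFC}[X_L]\|/\|X_L\|$ has a positive limit. This proves Proposition 2.

For Corollary 1, apply Theorem 1 with $f_p=\varepsilon$ and all other $f_i=-\varepsilon$. The gains are continuous in $W$, so dominance persists on a neighborhood. ∎

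### Proof of Theorem 2

All implied constants are absolute. Put $\gamma=\delta/512$ and $m=\lceil128\delta^{-1/2}\rceil$. Then $m^{-2}\le\gamma/32$ and $\gamma=\Theta(m^{-2})$.

**Step 1: the modes.** Let $a_k=k/m$ for $-m\le k\le m$, and $b_j=j/m^2$ for $0\le j<m$. The differences $a_k-b_j$ include every multiple of $m^{-2}$ in $[-1,1]$. For each $i\in S$, choose $(k_i,j_i)$ so that $\nu_i:=a_{k_i}-b_{j_i}$ satisfies $|\nu_i-\mu_i|\le\gamma/64$.

Define a pencil $N(\mu)$ of size $6m+2$ by its action on coordinates $(y,y',x,x')$:

$$\begin{aligned}
y_j&\mapsto(b_j+\mu)y_j+\gamma\sum_kx'_k,& y'_j&\mapsto(b_j+\mu)y'_j+\gamma y_j,\\
x_k&\mapsto a_kx_k+\gamma\sum_{i\in S:\,k_i=k}y'_{j_i},& x'_k&\mapsto a_kx'_k+\gamma x_k.
\end{aligned}$$

Write $N=N_0+\gamma\mathbf 1_y\mathbf 1_{x'}^\top$, where $\mathbf 1_y$ and $\mathbf 1_{x'}$ are the indicator vectors of those coordinate blocks. Then $N_0=\Lambda+\gamma E$. For $|\mu|\le1$, the diagonal matrix $\Lambda$ has entries in $[-2,2]$. The matrix $E$ maps each of the first three blocks into the next and annihilates the last, and $\|E\|\le2m$.

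For $w\notin[-2,2]$, the matrix determinant lemma and forward substitution give

$$\det(w-N)=\det(w-\Lambda)\,(1-G(w)),\qquad G(w)=\sum_{i\in S}\frac{\gamma^4}{(w-a_{k_i})^2(w-b_{j_i}-\mu)^2}.\tag{4}$$

**Step 2: distant crossings contribute little.** Fix $\mu=\mu_p$ and let

$$\Omega=\{w\in\mathbb C:\operatorname{dist}(w,[-2,2])\ge\gamma/16\}.$$

Take $w\in\Omega$ and $i\in S\setminus\{p\}$. Both $w-a_{k_i}$ and $w-b_{j_i}-\mu_p$ have modulus at least $\gamma/16$. Their difference has modulus $|\nu_i-\mu_p|\ge\delta|i-p|/2$, so one of them has modulus at least $\delta|i-p|/4$. The terms of $G$ with $i\ne p$ therefore have total modulus at most

$$\sum_{i\ne p}\Big(\frac{64\gamma}{\delta|i-p|}\Big)^2\le\frac1{64}\cdot\frac{\pi^2}3<\frac1{16}.\tag{5}$$

**Step 3: rejected frequencies.** If $p\notin S$, then (4) and (5) show that $N(\mu_p)$ has no eigenvalue in $\Omega$. For $w\in\Omega$ put $D=(w-\Lambda)^{-1}$, so that $\|D\|\le16/\gamma$. The block structure gives

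$$R_0:=(w-N_0)^{-1}=\sum_{j=0}^3(\gamma DE)^jD,\qquad\|R_0\|=O(m^5).$$

By the Sherman–Morrison formula,

$$\|(w-N)^{-1}\|\le\|R_0\|+\frac{2m\gamma\|R_0\|^2}{|1-G(w)|}=O(m^9)\qquad(w\in\Omega).\tag{6}$$

**Step 4: selected frequencies.** If $p\in S$, substitute $w=a_{k_p}+\gamma\xi$ and consider the disk $|\xi-\mathrm i|\le\frac14$. Its image lies in $\Omega$. The $p$-th term of $G$ is $\xi^{-2}(\xi-\eta)^{-2}$, where $\eta=(\mu_p-\nu_p)/\gamma$ is real and $|\eta|\le1/64$. Since $\operatorname{Im}\xi\ge\frac34$, differentiating in $\eta$ gives

$$|\xi^{-2}(\xi-\eta)^{-2}-\xi^{-4}|\le\tfrac2{64}(4/3)^5<0.14.$$

Together with (5), this yields $|G-\xi^{-4}|<\frac14$ on the disk. On its boundary, $|\xi^2-1|\ge2-|\xi-\mathrm i||\xi+\mathrm i|\ge\frac{23}{16}$, so

$$|1-\xi^{-4}|=\frac{|\xi-\mathrm i||\xi+\mathrm i||\xi^2-1|}{|\xi|^4}\ge\frac{\frac14\cdot\frac74\cdot\frac{23}{16}}{(5/4)^4}>\frac14.$$

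The function $1-\xi^{-4}$ vanishes at $\mathrm i$. By Rouché's theorem, $1-G$ also has a zero in the disk. Hence $N(\mu_p)$ has an eigenvalue with imaginary part at least $3\gamma/4$.

**Step 5: from imaginary parts to growth.** Let

$$\widetilde B(\mu)=\begin{pmatrix}N(\mu)/2&-I\\I&0\end{pmatrix},\qquad B(\mu)=e^{-\gamma/16}\widetilde B(\mu).$$

The eigenvalues of $\widetilde B$ are exactly the $\zeta\ne0$ for which $w=2(\zeta+\zeta^{-1})$ is an eigenvalue of $N$. For $\zeta=e^{\tau+\mathrm i\theta}$,

$$w=4\cosh\tau\cos\theta+4\mathrm i\sinh\tau\sin\theta.$$

If $p\in S$, take the eigenvalue $w$ from Step 4 and the root $\zeta$ with $\tau\ge0$. Then $\sinh\tau\ge3\gamma/16$, so $\tau\ge\gamma/8$. Thus

$$\rho(B(\mu_p))\ge e^{\gamma/16}.\tag{7}$$

Now let $p\notin S$ and $\tau\ge\gamma/32$. If $|\sin\theta|\ge\frac12$, then $|\operatorname{Im}w|\ge\gamma/16$. Otherwise $|\operatorname{Re}w|>3$. In both cases $w\in\Omega$, so $\zeta$ is not an eigenvalue. The solution of $(\zeta-\widetilde B)(z,z')=(f,f')$ is

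$$z=2(w-N)^{-1}(f-f'/\zeta),\qquad z'=(z+f')/\zeta.$$

By (6), $\|(\zeta-\widetilde B)^{-1}\|=O(m^9)$. Cauchy's formula on the circle $|\zeta|=e^{\gamma/32}$ gives

$$\|B(\mu_p)^L\|=O(m^9)\,e^{-\gamma L/32}\qquad(L\ge0).\tag{8}$$

**Step 6: the linear layer.** The pencil $B=B_0+\mu B_1$ has size $12m+4$. Its coefficients have norm $O(1)$, because $m\gamma<1$.

For $C$ large enough, the hypothesis on $H$ provides orthonormal eigenvectors $e_j^\pm$, for $1\le j\le12m+4$, whose eigenvalues satisfy $h_j^+-h_j^-\ge\frac13$. Let $J$ have columns $e_j^++e_j^-$. Writing column $j$ of $B$ as $\beta_j+\mu\beta_j'$, define

$$Ke_j^+=\frac{\beta_j'-h_j^-\beta_j}{h_j^+-h_j^-},\qquad Ke_j^-=\frac{h_j^+\beta_j-\beta_j'}{h_j^+-h_j^-},$$

and let $K$ vanish on the orthogonal complement. Then $K(I+\mu H)J=B(\mu)$ and $\|J\|=\sqrt2$. Also $\|K\|=O(1)$, since each of its two blocks is a combination of $B_0$ and $B_1$ multiplied by bounded diagonal matrices.

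Take $W=JK$. Then $\|W\|=O(1)$, $g(\mu)=\rho(B(\mu))$, and

$$M(\mu)^L=JB(\mu)^{L-1}K(I+\mu H).$$

For $p\in S$, the claim follows from (7) and $\|M^L\|_F\ge\rho(M)^L$. For $p\notin S$, the matrix $M^L$ has rank at most $12m+4$, so (8) gives $\|M^L\|_F=O(m^{10})e^{-\gamma L/32}$. Finally, $m^{10}=O(\delta^{-5})$. ∎

### Proof of Theorem 3

Selection implies $g(\mu_i)\ge1$ for odd $i$ and $g(\mu_i)<1$ for even $i$. Choose $\sigma<1$ larger than all gains at even indices. By continuity, $g=\sigma$ somewhere in each of the $n-1$ intervals $(\mu_i,\mu_{i+1})$. At such a point, the real matrix $M(\mu)$ has eigenvalues $\lambda,\bar\lambda$, possibly equal, with product $\sigma^2$. Hence

$$F(\mu)=\det\big(M(\mu)\otimes M(\mu)-\sigma^2I\big)$$

has at least $n-1$ zeros. It is not the zero polynomial, since $g(\mu_2)<\sigma$ implies $F(\mu_2)\ne0$.

Let $k=\operatorname{rank}H$. In a basis whose last $d-k$ vectors span $\ker H$, only the first $k$ columns of $M(\mu)$ depend on $\mu$. Column $(a,b)$ of the matrix defining $F$ then has degree at most $1_{a\le k}+1_{b\le k}$. Summing over the columns gives $n-1\le\deg F\le2dk$.

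For the depth bound, $\|M(\mu)^{L_0}\|_F^2-1$ is a polynomial of degree at most $2L_0$ that changes sign at least $n-1$ times. ∎

### Proof of Proposition 3

The matrix $M(\mu)$ is similar to the symmetric matrix $T(\mu)=W^{1/2}(I+\mu H)W^{1/2}$. Thus $g(\mu)=\|T(\mu)\|$, which is convex.

If the spectrum of $H$ lies in $[-1,0)$, then $0\preceq T(\mu')\prec T(\mu)$ for $\mu<\mu'\le1$. So $g$ is strictly decreasing on $[-1,1]$.

If $H\succ0$, then $-T(1)\prec T(\mu)\prec T(1)$ for $-1\le\mu<1$. So $g(\mu)<g(1)$. ∎

## B Additional Theorems

**Complex frequencies.** Without Assumption 1, we obtain control of a number of frequencies linear in the width.

**Theorem 4.** *Let $H$ be invertible and not scalar. Let $A$ be any real matrix with at most $d/3$ distinct complex eigenvalues. There is an $\varepsilon>0$ such that, for every $f:\operatorname{spec}(A)\to[-\varepsilon,\varepsilon]$ with $f(\bar\mu)=f(\mu)$, some real $W$ satisfies $\log g=f$ on $\operatorname{spec}(A)$.*

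*Proof.* In Lemma 1 we have $c\ne0$, $s\ge1$ and $s+t\ge d/3$. Apply Lemma 2(a) with $u=1$, $q=s+t-1$ and $\psi=1+c\mu$. This bank fits Lemma 1 if we count its constant column and $s-1$ others as arbitrary.

Let $h:\operatorname{spec}(A)\to[-2,2]$ be invariant under conjugation. Its Lagrange interpolant $P^h$ has real coefficients and degree at most $d/3-1\le q$. By (3), $\varepsilon^{-1}\log\rho(B_{\varepsilon P^h}(\mu))\to h(\mu)$ as $\varepsilon\to0$, uniformly in $h$ and in $\mu\in\operatorname{spec}(A)$. The left side is also invariant under conjugation, since the pencil is real. The fixed-point argument of Lemma 3 therefore applies on the cube of such functions $h$. ∎
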